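\documentclass[conference,a4paper,10pt]{IEEEtran}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,cite}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\def\P{\mathbb{P}}
\def\E{\mathbb{E}}
\def\F{\mathcal{F}}
\def\LP{\mathcal{L}_{\rm P}}
\def\LL{\mathcal{L}_{\rm L}}
\def\ts{\tau_{\rm S}}

\begin{document}

\title{Quickest Search for a Change Point:\\ A One-Sample Proof of Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A sequence of independent observations leaves its nominal distribution during an unknown number of transient periods, and an observer wishes to stop exactly at the onset of one of them. The main theorem of Heydari and Tajer states that, under a constraint on the average run length to a false alarm, the Shewhart test is exactly optimal for both a Pollak-like and a Lorden-like criterion. This paper gives a short proof. Every feasible rule has an instant at which its conditional false alarm probability is no larger than that of the Shewhart test, and at that instant the Neyman--Pearson inequality limits its power. No optimal stopping problem has to be solved. The variant in which the number of changes is prescribed is treated separately. There, optimality is proved under explicit conditions and shown to fail in general.
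\end{abstract}

\section{Introduction}

In many monitoring tasks, such as catching an intermittent fault or seizing a briefly vacant channel, an alarm is useful only if it is raised at once. A detector can react more readily only by accepting more false alarms, and the design problem is to make the best use of a given false alarm budget.

The classical minimax theory measures performance by the expected delay after one permanent change~\cite{Lorden,Pollak}. Bojdecki~\cite{Bojdecki} proposed maximizing the probability of stopping at the change instead. For one change and a constraint on the average run length, the Shewhart test~\cite{Shewhart} maximizes the worst-case value of this probability. This is due to Pollak and Krieger~\cite{PK} for the Pollak-like criterion, and to Moustakides~\cite{M14} for the Lorden-like one. The latter paper also notes that the change may be transient. Heydari and Tajer~\cite[Theorem~2]{HT} state the result for an unknown number of transient changes, and theirs is the theorem proved here.

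The proof in~\cite{HT} has three stages. A change of measure bounds the criteria in terms of the ratio of the expected stopped likelihood ratio to the expected run length. A randomization at time zero turns the constraint into an equality. Finally, a Lagrangian optimal stopping problem is solved over an infinite horizon. The later studies of hidden Markov models~\cite{M19} and of detection windows~\cite{TH} follow the same plan.

The proof below needs none of these stages, because it compares a rule with the Shewhart test at a single instant. Its two ingredients are classical, and both are proved in place. The existence of a suitable instant is the one-sample case of an observation used by Lai~\cite{Lai} for asymptotic lower bounds on the delay. The comparison at that instant is the argument of Neyman and Pearson~\cite{NP}. The point of this paper is that together they already give the exact optimum.\footnote{We know~\cite{PK} only through its abstract and the account in~\cite{M14}, so we cannot rule out an overlap with its argument for a single change.}

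Section~\ref{sec:model} states the problem, and Section~\ref{sec:sol} contains the entire proof. Section~\ref{sec:fixed}, on which that proof does not depend, examines what happens when the number of changes is prescribed. Section~\ref{sec:end} concludes.

\section{Model and Formulation}
\label{sec:model}

\subsection{Data Model}

Let $F_0$ and $F_1$ be distributions with densities $f_0$ and $f_1$, and fix a duration $T\in\mathbb{N}=\{1,2,\dots\}$. A \emph{configuration} is a set $\gamma=\{\gamma_1<\dots<\gamma_s\}\subset\mathbb{N}$ of change-points with $\gamma_{i+1}-\gamma_i>T$. As in~\cite{HT}, both their positions and their number $s\ge1$ are unknown.

Under $\P_\gamma$ the observations $X_1,X_2,\dots$ are independent. The sample $X_t$ has law $F_1$ if $\gamma_i\le t<\gamma_i+T$ for some $i$, and law $F_0$ otherwise. We write $\P_t$ for $\P_{\{t\}}$, and $\P_\infty$ for the measure under which all samples have law $F_0$.

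\subsection{Problem Formulation}

A \emph{rule} is a stopping time $\tau\in\{0,1,\dots,\infty\}$ of the filtration $\F_t=\sigma(Z,X_1,\dots,X_t)$, where $Z$ is an independent randomizer whose law does not depend on $\gamma$. In~\cite{HT} the rules are restricted to a coarser filtration. Allowing more competitors only strengthens the theorem. The two criteria are
\begin{align}
\LP(\tau)&=\inf_\gamma\sum_{t\in\gamma}\P_\gamma(\tau=t\mid\tau\ge t),\label{eq:LP}\\
\LL(\tau)&=\inf_\gamma\sum_{t\in\gamma}\operatorname*{ess\,inf}\P_\gamma(\tau=t\mid\F_{t-1},\tau\ge t),\label{eq:LL}
\end{align}
where $\gamma$ ranges over all configurations. Following~\cite{M14}, a term whose conditioning event is null is set to $1$. An essential infimum is at most an average, so $\LL(\tau)\le\LP(\tau)$.

Given $\eta\ge1$, a rule is \emph{feasible} if $\E_\infty\{\tau\}\ge\eta$. The problems are to maximize $\LP$ and $\LL$ over the feasible rules.

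\section{Quickest Search Rules}
\label{sec:sol}

We first bound both criteria by the power of a test based on one sample, and then check that the Shewhart test attains the bound.

\subsection{Upper Bound on the Objective Functions}

As in~\cite{HT}, let the threshold $\alpha\ge0$ be chosen so that\footnote{If an atom of the likelihood ratio prevents equality, append an independent uniform variable to each sample and use it to break ties. The proof only needs $f_1\ge\alpha f_0$ on $A$ and $f_1\le\alpha f_0$ off $A$.}
\begin{align}\label{eq:A}
F_0(A)=1/\eta,\quad\text{where } A=\{x:f_1(x)\ge\alpha f_0(x)\},
\end{align}
and put $\beta=F_1(A)$. For a rule $\tau$ and $t\in\mathbb{N}$, let $w_t=\P_\infty(\tau\ge t)$. When $w_t>0$, define
\begin{align*}
h_t=\P_\infty(\tau=t\mid\tau\ge t),\qquad d_t=\P_t(\tau=t\mid\tau\ge t).
\end{align*}

\begin{theorem}[Upper Bound]\label{th:bound}
Every feasible rule satisfies $\LL(\tau)\le\LP(\tau)\le\beta$.
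\end{theorem}

\begin{IEEEproof}
There is a $t$ with $w_t>0$ and $h_t\le1/\eta$. Otherwise, summing over the nonempty set of $t$ with $w_t>0$ would give
\begin{align*}
\E_\infty\{\tau\}=\sum_t w_t<\eta\sum_t w_th_t=\eta\sum_t\P_\infty(\tau=t)\le\eta.
\end{align*}

Next, take any $t$ with $w_t>0$, and fix a past $(Z,X_1,\dots,X_{t-1})$ on which $\tau\ge t$. Let $B$ be the set of values of $X_t$ at which the rule then stops. The integral of $f_1-\alpha f_0$ over a set is largest when that set is $A$, so
\begin{align*}
F_1(B)-\alpha F_0(B)\le\beta-\alpha/\eta.
\end{align*}
The past has the same law under $\P_t$ and $\P_\infty$. Averaging over it, conditionally on $\tau\ge t$, therefore yields
\begin{align}\label{eq:NP}
d_t\le\beta+\alpha\,(h_t-1/\eta).
\end{align}

Choosing $t$ with $h_t\le1/\eta$ and taking $\gamma=\{t\}$ in~\eqref{eq:LP} gives $\LP(\tau)\le d_t\le\beta$.
\end{IEEEproof}

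\subsection{Shewhart Test}

Let $\ell_t=f_1(X_t)/f_0(X_t)$, taken to be $\infty$ when $f_0(X_t)=0$, and let $\ell_0=0$. The Shewhart test is
\begin{align}\label{eq:S}
\ts=\inf\{t\ge1:\ell_t\ge\alpha\}=\inf\{t\ge1:X_t\in A\}.
\end{align}

\begin{lemma}\label{lem:S}
$\E_\infty\{\ts\}=\eta$ and $\LL(\ts)\ge\beta$.
\end{lemma}

\begin{IEEEproof}
Under $\P_\infty$, the time $\ts$ is geometric with success probability $1/\eta$. If the test reaches a change-point, it stops there with probability $F_1(A)=\beta$, whatever the past. Hence every term in~\eqref{eq:LL} is at least $\beta$, and every configuration contributes at least one term.
\end{IEEEproof}

\subsection{Optimality of Shewhart Test}

\begin{theorem}[{\cite[Theorem~2]{HT}}]\label{th:main}
For every $\eta\ge1$ and $T\in\mathbb{N}$, the Shewhart test maximizes both $\LP$ and $\LL$ over the feasible rules, and $\LL(\ts)=\LP(\ts)=\beta$. It also maximizes $\E_\infty\{\ell_\tau\}/\E_\infty\{\tau\}$ over the feasible rules of finite mean.
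\end{theorem}

\begin{IEEEproof}
By Lemma~\ref{lem:S} the test is feasible. By Theorem~\ref{th:bound} and Lemma~\ref{lem:S}, every feasible $\tau$, including $\ts$ itself, satisfies
\begin{align*}
\LL(\tau)\le\LP(\tau)\le\beta\le\LL(\ts)\le\LP(\ts).
\end{align*}
This proves minimax optimality for both criteria.

The claim about the ratio played no part above, and is included because it appears in the statement in~\cite{HT}. It follows from a pathwise bound familiar from prophet inequalities~\cite{SC}:
\begin{align*}
\ell_\tau\le\alpha+\sum_{t\ge1}\mathbf{1}_{\{\tau\ge t\}}(\ell_t-\alpha)^+ .
\end{align*}
Since $\{\tau\ge t\}$ is independent of $\ell_t$, taking expectations and dividing by $\E_\infty\{\tau\}\ge\eta$ bounds the ratio by $\alpha/\eta+\E_\infty\{(\ell_1-\alpha)^+\}$. For $\tau=\ts$ each step is an equality.
\end{IEEEproof}

\section{Prescribed Number of Change-Points}
\label{sec:fixed}

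The choice $\gamma=\{t\}$ in Theorem~\ref{th:bound} is available because $s$ is unknown. One could instead restrict the infima in~\eqref{eq:LP} and~\eqref{eq:LL} to configurations with exactly $s$ points. The factor $s$ in~\cite[Theorem~1]{HT} suggests this variant, and~\cite{TH} defines its criteria for fixed $s$. Denote the restricted criteria by $\LP^s$ and $\LL^s$.

For $s=1$, Section~\ref{sec:sol} applies unchanged. In this section let $s\ge2$, $\eta>1$ and $F_0\ll F_1$. Then $\beta<1$, and the Shewhart test scores $s\beta$ under both criteria.

\subsection{Optimality for Long Run Lengths}

Call a rule \emph{memoryless} if $\tau=\inf\{t:X_t\in B_t\}$ for deterministic sets $B_t$. This is how we interpret the coarser filtration of~\cite{HT}: a rule that must discard the data up to the latest earlier $F_1$-sample, whatever $\gamma$ is, can use only the current sample.

\begin{theorem}\label{th:fixed}
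If $\eta\ge s(T+1)$, the Shewhart test maximizes $\LL^s$ over all feasible rules, and $\LP^s$ over the feasible memoryless rules.
\end{theorem}

\begin{IEEEproof}
Let $\tau$ be feasible. We select $s$ instants by systematic sampling~\cite{Madow}. Starting from $0$, place intervals of lengths $w_1,w_2,\dots$ end to end, each closed on the left and open on the right. They cover $[0,\eta)$. Let $t(x)$ be the index of the interval containing $x$, and let $m=\eta/s$. Then
\begin{align*}
\int_0^m\sum_{i=0}^{s-1}h_{t(x+im)}\,dx=\int_0^\eta h_{t(x)}\,dx\le\sum_t w_th_t\le1.
\end{align*}
So for some $x\in[0,m)$ the instants $\gamma_{i+1}=t(x+im)$, $0\le i<s$, satisfy $\sum_i h_{\gamma_i}\le s/\eta$. Any $T+1$ consecutive intervals have total length at most $T+1\le m$, and hence contain at most one of the points $x+im$. Thus $\gamma$ is a configuration with $s$ points, and~\eqref{eq:NP} gives $\sum_{t\in\gamma}d_t\le s\beta$.

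For $t\in\gamma$, the term in~\eqref{eq:LL} is the $\P_\gamma$-essential infimum of $F_1(B)$ on $\{\tau\ge t\}$, with $B$ as in the proof of Theorem~\ref{th:bound}. Since $\P_\infty\ll\P_\gamma$ on $\F_{t-1}$, this term is at most $\E_\infty\{F_1(B)\mid\tau\ge t\}=d_t$. Hence $\LL^s(\tau)\le s\beta$. For a memoryless rule $B$ does not depend on the past, so $\LP^s(\tau)=\LL^s(\tau)$.
\end{IEEEproof}

\subsection{Counterexamples}

The bound $s(T+1)$ in Theorem~\ref{th:fixed} cannot be lowered, and the restriction to memoryless rules for $\LP^s$ cannot be dropped. In particular, Theorem~\ref{th:main} would be false if it were read with a prescribed $s\ge2$.

\begin{theorem}\label{th:counter}
Let $F_0=\mathcal{N}(0,1)$, $F_1=\mathcal{N}(\mu,1)$ and $s\ge2$.
\begin{enumerate}
\item If $T+2<\eta<s(T+1)$ and $\mu>0$ is small enough, some feasible memoryless rule has $\LL^s=\LP^s>s\beta$.
\item For all $\eta>1$ and $\mu>0$, some feasible rule has $\LP^s>s\beta$.
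\end{enumerate}
\end{theorem}

\begin{IEEEproof}
Let $\Phi$ be the standard normal cdf, and put $p=1/\eta$ and $U_t=1-\Phi(X_t)$. The variable $U_t$ is uniform under $F_0$. Under $F_1$ it has the cdf $R(u)=\Phi(\mu+\Phi^{-1}(u))$, which is smooth on $(0,1)$. The Shewhart test stops when $U_t\le p$, and we have $R(p)=\beta$ and $R'(p)=\alpha>0$.

1) Ignore the first $T+1$ samples, and afterwards stop as soon as $U_t\le p'=1/(\eta-T-1)$. The average run length is $\eta$. At most one change-point is ignored, so both criteria equal $(s-1)R(p')$. As $\mu\to0$ this tends to $(s-1)p'$, while $s\beta\to sp$. Finally, $(s-1)p'>sp$ is equivalent to $\eta<s(T+1)$.

2) The law of $U_1$ given $U_1>p$ differs under $F_0$ and $F_1$. Hence there is a bounded function $z$ such that, given $U_1>p$, the mean of $z(U_1)$ is $0$ under $F_0$ and $1$ under $F_1$. Choose $N$ with $\rho=(1-p)^N<1/4$, and set
\begin{align*}
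W_t&=\begin{cases}-\frac14+\sum_{j<t}z(U_j),&t\le N,\\[2pt] \frac34,&t>N,\end{cases}\\
\tau_\epsilon&=\inf\{t\ge1:U_t\le p+\epsilon W_t\}.
\end{align*}
The $W_t$ are uniformly bounded. Let $\epsilon\downarrow0$. For $t\le N$, bounded convergence gives
\begin{align}\label{eq:W}
\E_\gamma\{W_t\mid\tau_\epsilon\ge t\}\to\E_\gamma\{W_t\mid\ts\ge t\}=k_t-\tfrac14,
\end{align}
where $k_t$ is the number of $F_1$-samples before time $t$. The convergence is uniform in $\gamma$, because the first $N$ samples have only finitely many possible laws.

The term of $\LP^s$ at $t\in\gamma$ is
\begin{multline*}
\E_\gamma\{R(p+\epsilon W_t)\mid\tau_\epsilon\ge t\}\\
=\beta+\alpha\epsilon\,\E_\gamma\{W_t\mid\tau_\epsilon\ge t\}+O(\epsilon^2),
\end{multline*}
uniformly in $\gamma$ and $t$. The limit of the last expectation is at least $-1/4$ at the first change-point, and at least $3/4$ at each later one. Therefore
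\begin{align*}
\LP^s(\tau_\epsilon)\ge s\beta+\alpha\epsilon/2-o(\epsilon).
\end{align*}

It remains to check feasibility. Under $\P_\infty$, \eqref{eq:W} holds with $k_t=0$. So $h_t=p-\epsilon/4+o(\epsilon)$ for $t\le N$, and $h_t=p+3\epsilon/4$ for $t>N$. In particular $\tau_\epsilon$ is almost surely finite, so $\sum_t w_th_t=1$. Moreover $\sum_{t\le N}w_t\to\eta(1-\rho)$, and $\sum_{t>N}w_t=w_{N+1}/(p+3\epsilon/4)\to\eta\rho$. Consequently
\begin{align*}
1-p\,\E_\infty\{\tau_\epsilon\}=\sum_t w_t(h_t-p)=\epsilon\eta\big(\rho-\tfrac14\big)+o(\epsilon).
\end{align*}
This is negative for small $\epsilon$, so $\E_\infty\{\tau_\epsilon\}>\eta$.
\end{IEEEproof}

For a numerical instance, take the values $\mu=1$, $T=1$ and $s=1000$ simulated in~\cite{HT}, with $\eta=100$. The rule in part~1 scores $999R(1/98)\approx93.5$, against $1000R(1/100)\approx92.4$ for the Shewhart test. Part~2 makes no use of the durations of the changes, so it also applies to the fixed-$s$ Pollak-type criterion of~\cite{TH} with a window of one sample.

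\section{Conclusion}
\label{sec:end}

A rule whose average run length is at least $\eta$ must, at some instant, act as a one-sample test of conditional size at most $1/\eta$. A change placed at that instant is caught with conditional probability at most the Neyman--Pearson power, which the Shewhart test achieves at every change-point. This proves exact optimality under both criteria when the number of changes is unknown. When the number is prescribed and at least two, optimality holds under the conditions of Theorem~\ref{th:fixed} but not in general.

\end{document}
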